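# Limits on the time to derive a $k$-tree topology retaining a Hamiltonian path

Claude

*Autonomous unpublished manuscript*

## Abstract

The best $k$-tree approximation of a distribution on $n$ variables can be found with $O(n^{k+1})$ score evaluations if the $k$-tree must retain a designated Hamiltonian path. Dastjerdi and Cai suggested that this exponent is optimal. Their evidence is a reduction from Clique, which supports only a smaller exponent.

We show that, for every fixed $k\ge2$, the answer depends on the input. Suppose the distribution is given by $m$ samples, over alphabets that may grow with $m$. Then time $n^{k+1-\varepsilon}m^{O(1)}$ is impossible unless Max-SAT with unbounded clause width can be solved exponentially faster than by exhaustive search. Suppose instead that the input is an unweighted graph, in which a spanning $k$-tree retaining the path is sought. Then the exponent $k+1$ is not optimal. We obtain time $n^{\omega+o(1)}$ for $k=2$ and, using recent hyperclique algorithms, time $O(n^{k+1-\delta_k})$ with $\delta_k>0$ for every $k\ge3$. This exponent cannot fall below $k$ unless satisfiability of general Boolean formulas has an exponential speedup.

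**Keywords**: Markov network, $k$-tree, retained Hamiltonian path, KL divergence, conditional lower bound, hyperclique, dynamic programming

## 1 Introduction

Chow and Liu [1] showed that the tree closest to a joint distribution in KL divergence is a maximum spanning tree. Replacing trees by $k$-trees captures dependencies among $k+1$ variables, but the optimization becomes NP-hard for $k\ge 2$ [2]. Many systems, such as biomolecules and time series, come with a linear order that the model should preserve. When the $k$-tree must retain the corresponding Hamiltonian path, dynamic programming finds the optimum in $O(n^{k+1})$ steps [3]. Dastjerdi and Cai [4] studied the more general $\beta$-retaining maximum spanning $k$-tree problem and obtained polynomial time for retained trees of bounded degree. For arbitrary retained trees, even existence is NP-complete [5].

Dastjerdi and Cai also argued that the exponent $k+1$ is probably optimal, by reducing $(k+1)$-Clique to the path-retaining problem. This leaves the question open for two reasons. Cliques can be found with exponent about $\omega(k+1)/3$, where $\omega$ is the exponent of matrix multiplication [6]. Also, the score in the reduction is not a mutual information. For the related problem of triangulating colored graphs, de Vlas [7] proved XALP-completeness. His reduction enlarges the width by a constant factor, so it does not locate the exponent either.

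Some customary sources of tight bounds are no longer available. The hyperclique hypothesis of [8] has recently been refuted [9, 10, 11], as has the strong exponential time hypothesis for bounded clause width. The corresponding hypothesis for unbounded width is not known to be ruled out [12]. Our lower bounds follow from this last hypothesis, and we state them as explicit reductions.

In this paper we prove three results for each fixed $k\ge2$.

First, the exponent $k+1$ is conditionally optimal for Markov network approximation from samples (Theorem 1). The proof allows the alphabets to grow. Binary variables suffice if, as in the formulation of [4], the $k$-tree must lie in a given underlying graph (Corollary 2).

Second, the exponent is not optimal for deciding whether an unweighted graph has a spanning $k$-tree that retains the path. We reduce this problem, with only polylogarithmic loss, to a $k$-wise version of Boolean matrix multiplication (Theorem 3). A polynomial speedup then follows from fast matrix multiplication for $k=2$, and from [9] for $k\ge3$ (Corollary 3).

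Third, this speedup cannot exceed a factor $n^{1+o(1)}$ unless formula satisfiability has an exponential speedup. Moreover, every polynomial speedup yields a fast hyperclique algorithm, so our use of one is unavoidable (Theorem 4). Since paths have degree two, the lower bounds also hold for the bounded-degree trees of [4].

Several ingredients are borrowed. Parity biases were used to encode clique weights by Srebro [2]. Splitting the variables of a formula into groups follows Williams [13], and the use of general formulas as a source of hardness follows [14]. Our recurrence is of the kind used in [15, 3], and evaluating a recurrence by batched products is Valiant's idea [16]. The new parts are the two hardness constructions and the potential function that permits batching for every $k$.

## 2 Preliminaries

Throughout, $k\ge2$, $n>k$, and logarithms are binary. Hidden constants may depend on $k$. We write $S+w$ and $S-s$ for adding and removing one element.

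### 2.1 $k$-trees and tree-decompositions

**Definition 1.** A *$k$-tree* is built from a $k$-clique by repeatedly *attaching* a new vertex to an existing $k$-clique. Given such a creation order, with the initial clique ordered arbitrarily, $\pi(v)$ denotes the set of earlier neighbors of $v$.

We use the following standard facts about a $k$-tree $T$ with more than $k$ vertices (see [15, 17]).

- **(F1)** The construction of $T$ can start from any $k$-clique or $(k+1)$-clique. Every edge lies in a $(k+1)$-clique. Gluing two $k$-trees along a $k$-clique gives a $k$-tree.
- **(F2)** Let $K$ be a clique of size $k$ or $k+1$, and let $C$ be a component of $T-K$. Then the neighborhood $N(C)$ is a $k$-subset of $K$, and $C\cup N(C)$ induces a $k$-tree.
- **(F3)** The $(k+1)$-cliques of $T$ are the nodes of a tree-decomposition, called a *clique tree*, in which adjacent nodes share $k$ vertices.

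**Lemma 1.** *Let $P_0,\dots,P_k$ be disjoint connected vertex sets in $T$.*

1. *The nodes of a clique tree that meet $P_i$ form a subtree. If two adjacent nodes meet $P_i$, then so does their intersection.*
2. *At most one $(k+1)$-clique meets all of $P_0,\dots,P_k$.*

**Proof**: Part 1 holds in every tree-decomposition, because the intersection of two adjacent nodes separates the two sides of their edge. If two nodes meet all the sets, then by part 1 two adjacent nodes do. Their intersection has $k$ vertices and meets $k+1$ disjoint sets, which is impossible. □

### 2.2 Information loss

Let $P$ be a distribution on a set $V$ of discrete variables, and let $H$ denote entropy. A $k$-tree $T$ on $V$ gives the approximation $P_T=\prod_v P(v\mid\pi(v))$. Its information loss is
$$D_{KL}(P\,\|\,P_T)=\operatorname{cost}(T)-H(V),\qquad \operatorname{cost}(T)=\sum_{v}H(v\mid\pi(v)).$$
The cost does not depend on the creation order.

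The same definitions apply to a graph $F$ on $V$ built by attaching each vertex to a clique of *at most* $k$ vertices. Such an $F$ has tree-width at most $k$, so it lies in a $k$-tree $T$ on $V$. Then
$$\operatorname{cost}(T)\le\operatorname{cost}(F),\tag{1}$$
because $P_T$ is the closest distribution to $P$ that factorizes over the cliques of $T$ [2].

### 2.3 Problems and hypotheses

The designated Hamiltonian path is called the *backbone* and is denoted by $B$. A $k$-tree is *retaining* if it has the same vertices as $B$ and contains $B$.

**Definition 2.** In the problem $\mathrm{APPROX}_k$, the input is a table of $m$ samples of $n$ variables, with a backbone on the variables. The task is to find a retaining $k$-tree whose loss for the empirical distribution is within $1/m$ of the minimum over all retaining $k$-trees.

**Definition 3.** In the problem $\mathrm{SPAN}_k$, the input is an $n$-vertex graph $G$ with a backbone $B\subseteq G$. The task is to decide whether $G$ contains a retaining $k$-tree.

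The algorithm of [3] solves $\mathrm{APPROX}_k$ in time $n^{k+1}(m\log n)^{O(1)}$, and $\mathrm{SPAN}_k$ in time $O(n^{k+1})$.

**Definition 4.** The *CNF hypothesis* states that there is no $\delta>0$ such that satisfiability of CNF formulas with $\nu$ variables, size $s$ and unrestricted clause width is decidable in time $2^{(1-\delta)\nu}s^{O(1)}$. The *formula hypothesis* is the same statement for arbitrary formulas over AND, OR and NOT.

The CNF hypothesis implies the formula hypothesis.

## 3 Approximation from samples

Let $A_0,\dots,A_k$ be nonempty sets of at most $N$ vectors in $\{0,1\}^d$. For $\alpha_i\in A_i$, put
$$\langle\alpha_0,\dots,\alpha_k\rangle=\sum_{t=1}^d\prod_{i=0}^k\alpha_i(t).$$
We construct a distribution with small support whose best retaining $k$-tree reveals a tuple minimizing this quantity.

With so few samples, most variables are necessarily correlated with many others. We arrange that the best way to model these unwanted correlations costs the same for every tuple.

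### 3.1 The distribution

Put $q=2d$. Extend each $\alpha\in A_i$ to a vector $\tilde\alpha$ of length $q$, equal to $(-\alpha,1^d)$ if $i=0$ and to $(\alpha,1^d)$ otherwise. Then
$$\sum_{t=1}^q\prod_i\tilde\alpha_i(t)=d-\langle\alpha_0,\dots,\alpha_k\rangle.\tag{2}$$

Choose $\Gamma=\mathbb F_2^r$ with $q<|\Gamma|\le2q$, and distinct nontrivial characters $\chi_1,\dots,\chi_q:\Gamma\to\{\pm1\}$. Put $Q=2q|\Gamma|$ and $\Lambda=\log Q$. Draw the following three tuples independently and uniformly:

- $(j_0,\dots,j_k)\in\Gamma^{k+1}$, subject to having sum zero;
- $(u_0,\dots,u_k)\in\{1,\dots,2q\}^{k+1}$;
- $(\sigma_0,\dots,\sigma_k)\in(\mathbb Z_{Q^2})^{k+1}$, subject to having sum zero.

There are $m=|\Gamma|^k(2q)^{k+1}Q^{2k}=O(d^{6k+1})$ equally likely outcomes. They are the rows of the table.

Let $\xi_i=(j_i,u_i)$. For $\alpha\in A_i$, define
$$Y_\alpha=\begin{cases}+1&\text{if } u_i\le q+\sum_{t}\tilde\alpha(t)\chi_t(j_i),\\-1&\text{otherwise.}\end{cases}$$
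The *segment* $P_i$ is the following sequence of variables: a *hub* $a_i=\xi_i$, then one *selector* $(\sigma_i,Y_\alpha)$ for each $\alpha\in A_i$, and then a second hub $b_i=\xi_i$. The backbone is $P_0P_1\cdots P_k$, so $n=O(N)$.

A *choice* is a set $\Delta=\{x_0,\dots,x_k\}$ in which $x_i$ is a selector of $P_i$. If $\alpha_0,\dots,\alpha_k$ are the corresponding vectors, put
$$\theta(\Delta)=\frac{d-\langle\alpha_0,\dots,\alpha_k\rangle}{q^{k+1}},\qquad \eta(\Delta)=h\!\left(\frac{1+\theta(\Delta)}2\right),$$
where $h$ is the binary entropy function.

**Lemma 2.** *Any $k$ segments are mutually independent. Each hub has entropy $\Lambda$, and $H(P_i)=3\Lambda$. For every selector $x$ of $P_i$, we have $H(P_i\mid x)=H(\xi_i\mid x)=\Lambda-1$. Every choice satisfies*
$$H(\Delta)=k(2\Lambda+1)+\eta(\Delta).$$

**Proof**: The segment $P_i$ determines, and is determined by, $(\sigma_i,\xi_i)$. Any $k$ of these pairs are independent and uniform.

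We have $\mathbb E[Y_\alpha\mid j_i]=q^{-1}\sum_t\tilde\alpha(t)\chi_t(j_i)$. So $Y_\alpha$ is a uniform sign determined by $\xi_i$. This gives all claims except the last.

The expectation of $\prod_i\chi_{t_i}(j_i)$ is $1$ if all the $t_i$ are equal, and $0$ otherwise. Hence (2) gives $\mathbb E\prod_iY_{\alpha_i}=\theta(\Delta)$. Any $k$ of these signs are independent and uniform, so their joint distribution is $2^{-k-1}(1+\theta(\Delta)\prod_i y_i)$. Its entropy is $k+\eta(\Delta)$. The $\sigma_i$ are independent of the signs and contribute $2k\Lambda$. □

### 3.2 The cost of a retaining $k$-tree

Put $C=(3k+2)\Lambda$. By Lemma 2, every choice satisfies
$$H(\Delta)+(k+2)(\Lambda-1)=C-2+\eta(\Delta).\tag{3}$$

**Lemma 3.** *Let $T$ be a retaining $k$-tree. If no choice is a clique of $T$, then $\operatorname{cost}(T)\ge C$. If the choice $\Delta$ is a clique of $T$, then $\operatorname{cost}(T)\ge C-2+\eta(\Delta)$.*

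**Proof**: If $v\in P_i$ and $\pi(v)+v$ misses some segment, then independence gives
$$H(v\mid\pi(v))=H(v\mid\pi(v)\cap P_i).\tag{4}$$
By the chain rule, the right sides of (4), summed over $v\in P_i$, are at least $H(P_i)$. By Lemma 1, at most one clique meets all the segments.

If there is no such clique, then $\operatorname{cost}(T)\ge3(k+1)\Lambda>C$. If there is one and it contains a hub, start the construction from this clique, with the hub last. Then (4) holds for every other vertex. For the hub, the right side of (4) is $\Lambda$ and the left side is nonnegative. So $\operatorname{cost}(T)\ge3(k+1)\Lambda-\Lambda=C$.

Now suppose the clique is a choice $\Delta=\{x_0,\dots,x_k\}$, and start the construction from $\Delta$. Its vertices contribute $H(\Delta)$. By (4) and the chain rule, each set $P_i-x_i$ contributes at least $H(P_i\mid x_i)=\Lambda-1$.

The vertex $x_i$ cuts $P_i$ into subpaths $P_i^-$ and $P_i^+$, each containing a hub. Suppose these two subpaths lie in a common component of $T-\Delta$ for every $i$. The backbone joins $P_i^+$ to $P_{i+1}^-$, so $T-\Delta$ is then connected and has $k+1$ neighbors. This contradicts (F2).

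Thus, for some $i$, no edge of $T$ joins $P_i^-$ to $P_i^+$. Applying the chain rule to the two parts separately, this $P_i-x_i$ contributes at least
$$H(P_i^-\mid x_i)+H(P_i^+\mid x_i)=2(\Lambda-1).$$
The bound follows from (3). □

**Lemma 4.** *For every choice $\Delta$, some retaining $k$-tree has cost at most $C-2+\eta(\Delta)$.*

**Proof**: Start with the clique $\Delta=\{x_0,\dots,x_k\}$ and build a graph $F$ as follows.

1. Attach $a_1$ to $\{x_0,x_1\}$, then $b_0$ to $\{x_0,a_1\}$, and then $a_0$ to $\{x_0,b_0\}$.
2. Attach $b_1$ to $\{x_1,\dots,x_k\}$.
3. For $i=2,\dots,k$, attach $a_i$ to $\{b_{i-1},x_i,\dots,x_k\}$, and then $b_i$ to $\{a_i,x_i,\dots,x_k\}$.
4. In each segment, add the other selectors moving away from $x_i$. Attach each one to its backbone neighbor on the side of $x_i$, and to the hub on its own side of $x_i$.

Every attachment is to a clique of at most $k$ vertices, and $F$ contains the backbone.

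The selectors in step 4 are determined by their earlier neighbors, and so are the hubs $a_0,b_2,\dots,b_k$. Each of the other $k+2$ hubs has the selector $x_i$ of its segment as an earlier neighbor, so it contributes at most $\Lambda-1$. Now apply (3) and (1). □

**Theorem 1.** *Fix $k\ge2$ and $0<\varepsilon\le1$. Suppose $\mathrm{APPROX}_k$, with no restriction on alphabet sizes, is solvable in time $n^{k+1-\varepsilon}m^{O(1)}$. Then a tuple minimizing $\langle\alpha_0,\dots,\alpha_k\rangle$ can be found in time $N^{k+1-\varepsilon}d^{O(1)}$. Consequently, Max-SAT on CNF formulas with $\nu$ variables, size $s$ and arbitrary width is solvable in time $2^{(1-\varepsilon/(k+1))\nu}s^{O(1)}$.*

**Proof**: The table can be written in time $Nd^{O(1)}$. By Lemmas 3 and 4, the minimum cost is $C-2+\min_\Delta\eta(\Delta)$, which is at most $C-1$. By Lemma 3, the returned $k$-tree therefore contains a choice $\Delta$ whose value $\eta(\Delta)$ is within $1/m$ of the minimum. We find it by scanning the $n-k$ cliques of size $k+1$.

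The values of $\theta$ are nonnegative multiples of $q^{-k-1}$, and
$$1-h\!\left(\frac{1+\theta}2\right)=\frac1{\ln2}\sum_{t\ge1}\frac{\theta^{2t}}{2t(2t-1)}.$$
So $\eta$ decreases as $\theta$ grows, and its distinct values differ by at least $q^{-2k-2}/2>1/m$. Hence $\Delta$ maximizes $\theta$, and its vectors form a minimizing tuple.

For Max-SAT, split the variables evenly into $k+1$ groups, as in [13]. To each assignment of group $i$, associate the vector marking the clauses that this assignment does not satisfy. Then $N=O(2^{\nu/(k+1)})$, and $\langle\alpha_0,\dots,\alpha_k\rangle$ counts the unsatisfied clauses. □

**Corollary 1.** *Under the CNF hypothesis, for every $k\ge2$, the exponent $k+1$ of $n$ is optimal among algorithms for $\mathrm{APPROX}_k$ whose time is polynomial in $m$.*

## 4 Retaining $k$-trees in unweighted graphs

An edge constrains only two vertices. We show that a retaining $k$-tree can nevertheless be forced to select $k+1$ objects and to check an arbitrary formula on each $k$ of them. In this section, indices are taken modulo $k+1$.

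**Definition 5.** A *system* consists of disjoint nonempty sets $X_0,\dots,X_k$ and AND/OR formulas $\Phi_0,\dots,\Phi_k$. Each leaf of $\Phi_i$ is a test "$x_l\in R$", where $l\ne i-1$ and $R\subseteq X_l$ is given explicitly. A *solution* is a tuple $(x_0,\dots,x_k)\in\prod_l X_l$ satisfying all the formulas. We call $\Phi_i$ *trivial* if it is the single test $x_i\in X_i$.

Represent $\Phi_i$ by the usual series-parallel network, with one edge for each leaf, series composition for AND, and parallel composition for OR. By induction on the formula, $\Phi_i$ is true exactly when its true leaves connect the source to the sink. In that case, some connecting path uses its leaves in left-to-right order.

### 4.1 The graph

The segment $P_i$ has three kinds of *main* vertices:

- a *selector* $x$ for each $x\in X_i$;
- a *tester* $(x,e)$ for each $x\in X_i$ and each leaf $e$ of $\Phi_i$, unless $e$ is a test on $x_i$ that $x$ fails;
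- a *terminal* $z_i$.

List each selector followed by its testers in leaf order, and put $z_i$ last. Immediately before every main vertex, insert a block of $k-1$ new *fillers*. This sequence is $P_i$. With further vertices $y_0,\dots,y_k$, the backbone is
$$B=P_0\,y_0\,P_1\,y_1\cdots P_k\,y_k.$$

The graph $G$ has exactly the following edges.

- **(E1)** Selectors of different segments are adjacent.
- **(E2)** Two testers $(x,e)$ and $(x,e')$ are adjacent if $e$ and $e'$ share an end in the network. A tester $(x,e)$ of $P_i$ is adjacent to $x$ if $e$ touches the source, and to $z_i$ if $e$ touches the sink.
- **(E3)** For $l\notin\{i-1,i\}$, a tester $(x,e)$ of $P_i$ is adjacent to each $x'\in X_l$, unless $e$ is a test on $x_l$ that $x'$ fails.
- **(E4)** The vertices $z_i$ and $y_i$ are adjacent to each other, and to all of $X_l$ for $l\notin\{i-1,i\}$.
- **(E5)** A filler of $P_i$ is adjacent to the rest of $P_i$, to $y_{i-1}$, and to all of $X_l$ for $l\notin\{i-2,i-1\}$.

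By (E4) and (E5), $G$ contains $B$ and also the edge that closes $B$ into a cycle. Three properties follow directly from the list.

- **(G1)** Selectors of the same segment are nonadjacent.
- **(G2)** A non-selector of $P_i$ has no neighbor in $P_{i-1}$.
- **(G3)** A filler of $P_i$ has no neighbor in $P_{i-1}\cup P_{i-2}$.

### 4.2 Correctness

**Lemma 5.** *Every retaining $k$-tree $T\subseteq G$ has a $(k+1)$-clique of selectors that forms a solution.*

**Proof**: The edge $z_iy_i$ lies in a $(k+1)$-clique $Z_i$ of $T$. The common neighbors of $z_i$ and $y_i$ in $G$ are the selectors of the $k-1$ segments $P_l$ with $l\notin\{i-1,i\}$. By (G1), $Z_i$ contains one selector from each of them. Thus $Z_i$ meets every segment except $P_{i-1}$.

Fix a clique tree. Since $k+1\ge3$, any two segments meet a common $Z_i$. By Lemma 1 and the Helly property of subtrees, some node $\Delta$ meets all the segments. By (G2), it consists of selectors $x_0,\dots,x_k$.

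Fix $i$, and consider the path from $\Delta$ to $Z_i$ in the clique tree. By Lemma 1, every node on this path meets every segment other than $P_{i-1}$. So does the intersection of any two consecutive nodes. By (G3), these nodes contain no fillers. By (G2), they contain no non-selector of a segment other than $P_i$.

For $l\notin\{i-1,i\}$, each node therefore meets $P_l$ in a single selector, by (G1). Consecutive nodes share this selector, so it is always $x_l$.

The intersections of the nodes with $P_i$ are cliques of main vertices, and consecutive ones overlap. Their union therefore contains a path of $G$ from $x_i$ to $z_i$. By (E2), the interior vertices of this path are testers $(x_i,e)$ whose leaves connect the source to the sink.

Each of these testers is adjacent to $x_l$ for every $l\notin\{i-1,i\}$. Its leaf is therefore true, either by (E3) or, for a test on $x_i$, because the tester exists. Hence $\Phi_i$ is true. □

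**Lemma 6.** *Every solution is a clique of some retaining $k$-tree in $G$.*

**Proof**: Start with the clique $\{x_0,\dots,x_k\}$ given by the solution. Let $R_i=\{x_l:l\notin\{i-1,i\}\}$.

For each $i$, choose a source-to-sink path $e_1,\dots,e_r$ of true leaves of $\Phi_i$, in left-to-right order. Consider the sequence
$$x_i,\ (x_i,e_1),\ \dots,\ (x_i,e_r),\ z_i,\ y_i.$$
Attach each term after the first to the $k$-clique formed by $R_i$ and the preceding term. The required edges exist by (E2)–(E4). The terms occur in this order on the backbone.

Close $B$ into a cycle. The unused vertices form intervals of the cycle. Each interval lies in some $P_i$, between a used vertex $p$ and the next used vertex $p'$, which is a main vertex of $P_i$. There are two cases.

- If $p\in P_i$, put $K=\{p,p'\}\cup(R_i-x_{i-2})$.
- If $p=y_{i-1}$ and $p'=x_i$, put $K=R_{i-1}+y_{i-1}$.

In both cases, $K=\{p,p',c_1,\dots,c_{k-2}\}$ is a $k$-clique of the current $k$-tree. By (E5), every filler of $P_i$ is adjacent to all of $K$.

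Let $W=\{w_1,\dots,w_{k-1}\}$ be the block of fillers just before $p'$. For $j=1,\dots,k-1$, attach $w_j$ to
$$\{p,p',w_1,\dots,w_{j-1},c_j,\dots,c_{k-2}\}.$$
Now $W\cup\{p,p'\}$ is a clique. Take the other vertices of the interval in order, starting next to $p$. Attach each one to $W$ together with its predecessor on the cycle.

These steps use only edges of $G$, and they include every edge of the cycle between $p$ and $p'$. Treating all the intervals in this way completes the $k$-tree. □

Each segment has at most $N(s+1)+1$ main vertices, so Lemmas 5 and 6 give the following.

**Theorem 2.** *A system with $|X_i|\le N$ and at most $s$ leaves per formula reduces to an equivalent instance of $\mathrm{SPAN}_k$ with $n=O(k^2Ns)$ vertices. The reduction takes time $O(n^2)$.*

**Corollary 2.** *If the $k$-trees in $\mathrm{APPROX}_k$ must also lie in a given underlying graph, then Theorem 1 holds for binary variables.*

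**Proof**: Use the graph $G$ above, with $X_i$ a copy of $A_i$ and all formulas trivial. On the sample space of Section 3.1, give the selector $\alpha$ the variable $Y_\alpha$, and make all other variables constant.

Start a retaining $k$-tree from the clique $\Delta$ of Lemma 5. Every other $(k+1)$-clique misses a segment by Lemma 1, and it has at most one selector per segment by (G1). So each selector outside $\Delta$ contributes exactly $1$ to the cost. The cost is therefore a constant plus $\eta(\Delta)$. By Lemma 6, every choice occurs as $\Delta$. The proof of Theorem 1 now applies. □

## 5 Algorithm

We now speed up $\mathrm{SPAN}_k$. Number the vertices $V=\{1,\dots,n\}$ along the backbone.

### 5.1 Dynamic programming

**Definition 6.** A *state* is a pair $(S,D)$, where $|S|=k$ and $D$ is a union of components of $B-S$. It is *feasible* if $G$ contains a $k$-tree on $S\cup D$ that has $S$ as a clique and contains $B[S\cup D]$.

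There are $O(n^k)$ states. The instance is positive exactly when some state $(S,V\setminus S)$ is feasible.

**Lemma 7.** *A state $(S,D)$ is feasible if and only if $S$ is a clique of $G$ and one of the following holds.*

- *(R0) The set $D$ is empty.*
- *(R1) The set $D$ splits into nonempty sets $D'$ and $D''$ such that $(S,D')$ and $(S,D'')$ are feasible states.*
- *(R2) For some $w\in D$, the set $D-w$ splits into possibly empty sets $D_s$, for $s\in S$, such that every $(S+w-s,D_s)$ is a feasible state.*

**Proof**: For sufficiency, (R0) is clear, and in (R1) we glue the two $k$-trees along $S$. In (R2), every $k$-subset of $S+w$ is a clique, so $S+w$ is a clique. Glue the given $k$-trees to it. Every backbone edge with an end in $D_s$ is included, because $(S+w-s,D_s)$ is a state.

For necessity, let $T$ witness feasibility, with $D\neq\emptyset$. If $T-S$ is disconnected, split its components into two nonempty groups. By (F1) and (F2), this gives (R1).

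Otherwise, construct $T$ from $S$, and let $w$ be the first vertex attached. Every component of $T-(S+w)$ is adjacent to $w$, since $T-S$ is connected. By (F2), its neighborhood is $S+w-s$ for some $s\in S$. Let $D_s$ be the union of the components with this neighborhood. All backbone edges with an end in $D_s$ belong to $T$, so $(S+w-s,D_s)$ is a state. It is feasible by (F1) and (F2). □

In (R1) and (R2), we call $(S,D)$ the *parent* and the other states its *children*. To evaluate many applications of (R2) together, we need the children to be settled well before their parents. Ordering by $|D|$ does not achieve this, since a child may be smaller by only one vertex wherever $w$ lies. We use a different order.

**Definition 7.** The *potential* $\varphi(S,D)$ is the number of nonempty subpaths of $B$ that avoid $S\cup D$.

Write a $(k+1)$-set as $\Delta=\{v_0<\dots<v_k\}$. Put $v_{-1}=0$ and $v_{k+1}=n+1$, and let $d_t=v_t-v_{t-1}$ for $0\le t\le k+1$. The vertices strictly between $v_{t-1}$ and $v_t$ form a *gap* of $\Delta$. The gaps of a $k$-set are defined in the same way.

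**Lemma 8.** *Every child has larger potential than its parent. In (R2), with $\Delta=S+w$, the potential of the child that omits $s=v_t$ is larger by at least $d_td_{t+1}$.*

**Proof**: A child covers a proper subset of the vertices covered by its parent, which proves the first claim. The set $D_s$ is a union of components of $B-(\Delta-s)$ and does not contain $s$. So it avoids both gaps next to $s$. Exactly $d_td_{t+1}$ subpaths pass through $s$ and lie strictly between $v_{t-1}$ and $v_{t+1}$. They are counted for the child and not for the parent. □

### 5.2 Evaluation by $k$-wise products

**Definition 8.** The *Boolean $k$-wise product* of side $b$ takes Boolean arrays $A_1,\dots,A_k$, indexed by $[b]^k$, and returns the array
$$C(x_1,\dots,x_k)=\bigvee_{w\in[b]}\ \bigwedge_{j=1}^kA_j(x_1,\dots,x_{j-1},w,x_{j+1},\dots,x_k).$$

For $k=2$, this is Boolean matrix multiplication.

**Theorem 3.** *Fix $k\ge2$ and $\gamma\ge k$. If Boolean $k$-wise products of side $b$ can be computed in time $O(b^\gamma)$, then $\mathrm{SPAN}_k$ is solvable in time $O(n^\gamma\log^3n)$.*

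**Proof**: We group the applications of (R2) into products and run each product at a few suitable times.

*Cells.* Let $b$ be a power of two, and put $M=(n+1)/b$. The *$b$-cell* of $\Delta$ consists of all $(k+1)$-sets with the same values $c_t=\lfloor v_t/b\rfloor$, for $-1\le t\le k+1$. It is described by the $k+2$ differences $g_t=c_t-c_{t-1}$, whose sum is $\lfloor M\rfloor$.

Call a cell *spread* if $b=1$ or if all $g_t\ge2$. A spread cell is a product of $k+1$ disjoint intervals of $b$ vertices. Its members satisfy $d_t\ge g_tb/2$. They also have the same empty gaps: for $b=1$ there is only one member, and for $b>1$ no gap is empty.

Call a spread $b$-cell *maximal* if the $2b$-cell containing it is not spread. Every $\Delta$ lies in a maximal cell. A maximal cell has some $g_t\le3$, so there are $O(M^k)$ maximal $b$-cells.

*Jobs.* An application of (R2) with $S+w=\Delta$ is described by a *pattern*. The pattern gives the rank of $w$ in $\Delta$. For each nonempty gap, it either says that the gap is outside $D$, or gives the rank of the vertex $s$ whose set $D_s$ contains the gap. There are $O(1)$ patterns. Whether a pattern yields states depends only on which gaps are empty, so the same patterns are valid throughout a spread cell.

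A *job* is a maximal cell together with a valid pattern. Within a job, the parent is determined by $\Delta-w$. The child omitting $s$ is determined by $\Delta-s$, because $D_s$ contains no gap next to $s$.

We keep a table of marked states, initially empty. To *run* a job, we find every parent for which some $w$ has all its children marked. We mark such a parent if its set $S$ is a clique. This is one Boolean $k$-wise product of side $b$, together with $O(b^k)$ further work.

*Schedule.* For each job, put
$$L=\min_{0\le t\le k}\lceil g_tg_{t+1}b^2/4\rceil.$$
By Lemma 8, the potential of each child in the job exceeds that of its parent by at least $L$.

The potential of a parent is a sum of at most $k+1$ terms $\binom{x+1}2$, where $x$ is the size of a gap of $S$ outside $D$. Each such size varies by less than $2b$ within the job. So all parent potentials lie within $\rho=2(k+1)(n+1)b$ of the potential $\varphi_0$ of any one parent. Schedule the job at every multiple of $L$ in $[\varphi_0-\rho,\ \varphi_0+\rho+L]$.

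Let a clock $\tau$ run from $2(n+1)^2$ down to $0$. At time $\tau$, first run the jobs scheduled for $\tau$. Then apply (R0) and (R1) to all states of potential $\tau$ whose set $S$ is a clique.

*Correctness.* By Lemma 7, only feasible states are marked. We show by downward induction that a feasible state of potential $\varphi$ is marked by the end of time $\varphi$. For (R0) and (R1), this follows from Lemma 8.

An application of (R2) belongs to some job, and this job is run at a time $\tau$ with $\varphi\le\tau<\varphi+L$. All the children have potential greater than $\tau$, so they are already marked. This run therefore marks the parent.

*Running time.* The number of runs of a job is
$$O\!\left(1+\frac{nb}L\right)=O\!\left(1+\sum_{t=0}^k\frac M{g_tg_{t+1}}\right).$$
For given $t$, $g_t$ and $g_{t+1}$, there are $O(M^{k-1})$ cells, since the other $k$ differences have a fixed sum. The number of runs over all maximal $b$-cells is therefore
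$$O\!\left(M^k+M^{k-1}\sum_{1\le g,g'\le M}\frac M{gg'}\right)=O(M^k\log^2n).$$
These runs cost $O(n^kb^{\gamma-k}\log^2n)=O(n^\gamma\log^2n)$ in total, and there are $O(\log n)$ values of $b$. The remaining work takes time $O(n^k)$ plus a constant per run. □

If the product algorithm is randomized, repetition makes all calls correct with high probability, at the price of one more logarithmic factor.

An *$\ell$-hyperclique* in a $k$-uniform hypergraph is a set of $\ell$ vertices all of whose $k$-subsets are hyperedges. We use the following recent results, and only Corollary 3 depends on them.

**Proposition 1** (Fischer [9]; for $k=3$ see also [10]). *For every $k\ge3$, there is $\varepsilon_k>0$ such that a $(k+1)$-hyperclique in an $N$-vertex $k$-uniform hypergraph can be detected in time $O(N^{k+1-\varepsilon_k})$. For $k=3$, time $O(N^{3.8403})$ suffices [11].*

**Corollary 3.** *$\mathrm{SPAN}_2$ is solvable in time $n^{\omega+o(1)}$. Allowing randomization, for every $k\ge3$ there is $\delta_k>0$ such that $\mathrm{SPAN}_k$ is solvable in time $O(n^{k+1-\delta_k})$. In particular, $\mathrm{SPAN}_3$ is solvable in time $O(n^{3.961})$.*

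**Proof**: The case $k=2$ follows directly from Theorem 3. For $k\ge3$, we may assume $\varepsilon_k\le1$. We turn detection into a product algorithm by the method of [18].

Regard a product of side $b$ as a $(k+1)$-partite $k$-uniform hypergraph. Its hyperedges are the true entries of $A_1,\dots,A_k$ and the entries of $C$ not yet known to be true. A hyperclique reveals a new true entry of $C$. A hyperclique can be found within a constant factor of the detection time, by repeatedly halving the parts.

Cut each part into pieces of size $N=\lceil b^{1/(k+1)}\rceil$. In each of the $O(b^k)$ tuples of pieces, find hypercliques until none remains. Each time, delete the discovered entry of $C$ from the whole hypergraph. There are $O(b^k)$ searches in total, so the product takes time $b^{k+1-\varepsilon_k/(k+1)+o(1)}$.

By Theorem 3, any $\delta_k<\varepsilon_k/(k+1)$ works. For $k=3$, we have $4-0.1597/4<3.961$. □

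### 5.3 Limits on further improvement

**Theorem 4.** *Fix $k\ge2$ and $c\ge2$. Suppose $\mathrm{SPAN}_k$ is solvable in time $O(n^c)$. Then the following hold.*

1. *Satisfiability of formulas with $\nu$ variables and size $s$ is decidable in time $2^{c\nu/k}s^{O(1)}$. Hence $c\ge k$ under the formula hypothesis.*
2. *For every fixed multiple $\ell$ of $k+1$, an $\ell$-hyperclique in a $k$-uniform hypergraph with $p$ vertices can be detected in time $O(p^{c\ell/(k+1)+ck})$. If $c<k+1$, this exponent is less than $\ell$ for all large $\ell$.*

**Proof**: For part 1, push the negations to the leaves and split the variables evenly into $k$ groups. Let $X_0,\dots,X_{k-1}$ be the sets of assignments to the groups, and let $X_k$ be a singleton. Each literal is a test on one of $x_0,\dots,x_{k-1}$, so the formula can serve as $\Phi_0$. Let the other formulas be trivial. Theorem 2 gives $n=O(2^{\nu/k}s)$.

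For part 2, write $\ell=(k+1)r$. Let each $X_i$ be a copy of the set of $r$-tuples of vertices. Then $(x_0,\dots,x_k)$ places a vertex in each of $\ell$ positions. We require every set of $k$ positions to hold a hyperedge. This also forces the $\ell$ vertices to be distinct.

One such requirement is an OR, over the $O(p^k)$ ordered hyperedges, of an AND of $k$ tests. Its positions miss some $x_l$, so it can be made a conjunct of $\Phi_{l+1}$. A formula that receives no conjunct is taken to be trivial. Theorem 2 gives $n=O(p^{r+k})$. □

Theorem 4 also applies to the maximization problem on a complete graph with edge weights $0$ and $1$. Give weight $1$ exactly to the edges of $G$, and ask whether some retaining $k$-tree uses only edges of weight $1$. In the same way, it applies to the problem H-MS$k$T$(f)$ of [4], with the product score used there and threshold $n-k$.

### 5.4 Conclusions

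For approximation from samples, the exponent $k+1$ proposed in [4] is optimal under the CNF hypothesis. For the existence problem in unweighted graphs, the exponent is strictly less than $k+1$, and it is at least $k$ under the formula hypothesis.

Three questions remain. The exact exponent of $\mathrm{SPAN}_k$ is unknown; our bounds would meet if Boolean $k$-wise products could be computed in time $b^{k+o(1)}$. Our algorithm does not treat edge weights, for which we have only the lower bounds of Theorem 4. Finally, we do not know whether Theorem 1 holds for binary variables without an underlying graph.
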